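\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}

\title{On the number of scenarios in robust split feasibility problems:\\
dimension-free solvability and error bound conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

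\begin{document}
\maketitle

\begin{abstract}
A robust split feasibility problem asks for a point of a convex set $C$ whose image lies in a convex target $Q$ under every scenario of a compact convex uncertainty set. Suppose that this set is centrally symmetric, that its matrices vary in a $k$-dimensional affine space, and that $Q$ is described by a cone with a logarithmically homogeneous self-concordant barrier of parameter $\vartheta$. It is shown that, if every $O((k+1)\vartheta/\eps^2)$ scenarios have a common solution, then the robust problem is exactly solvable once the uncertainty set is shrunk by the factor $1-\eps$. Neither the number of variables nor the conditioning of the data enters the bound. For semidefinite and conic quadratic targets, $O((k+1)\vartheta/\eps)$ scenarios suffice. Both orders are optimal in the worst case. When $C$ is bounded or the problem is conic, a Slater condition on that many scenarios at a time yields a global error bound for the shrunken problem. Versions for asymmetric uncertainty sets are included, as is a constructive version under compactness and strict feasibility assumptions.
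\end{abstract}

\section{Introduction}\label{sec:1}

The split feasibility problem of Censor and Elfving \cite{CE} asks for a point of a closed convex set $C\subseteq\R^n$ that a given matrix sends into a closed convex set $Q\subseteq\R^m$. When the data are only known to range over a set $\U$ of scenarios, the robust approach \cite{BGN} requires one point to serve in all of them:
\[
 \text{find }x\in C\quad\text{such that}\quad Ax-b\in Q,\quad\forall (A,b)\in\U. \tag{RSFP}
\]
Uderzo \cite{Ud} studied this problem, with $b=0$, as a set-valued inclusion. The vector $b$ is added here so that the position of the target may be uncertain too. For $\mathcal V\subseteq\U$ put
\[
 \A_{\mathcal V}(x)=\{Ax-b:\ (A,b)\in\mathcal V\},\qquad
 S(\mathcal V)=\{x\in C:\ \A_{\mathcal V}(x)\subseteq Q\}.
\]
The results of \cite{Ud} give sufficient conditions for $S(\U)\neq\varnothing$ and for a global estimate of $\dist(x;S(\U))$ by the residual $\exc(\A_\U(x);Q)+\dist(x;C)$. These conditions involve all the scenarios at once. For a single matrix and conic data, by contrast, a simple test on dual cones is obtained. This leads to the question addressed below: \emph{how many scenarios must be examined together in order to guarantee robust solvability and error bounds?}

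Call (RSFP) \emph{$N$-solvable} if $S(J)\neq\varnothing$ for every $J\subseteq\U$ with $\card J\le N$. For compact $C$, Helly's theorem shows that $(n+1)$-solvability implies solvability. The scenario approach to uncertain programs rests on this fact \cite{CC}. If the matrices vary in an affine space of dimension $k$, then $n$ can be replaced by $m(k+1)$; bounds of this kind, including quadratic bounds for constraints that are quadratic in the uncertain parameters, are developed in \cite{ZG}. The no-dimension Helly theorems of \cite{ABMT,Iv} avoid dimensions altogether. Their error, however, is proportional to the size of the region containing the solutions, and in (RSFP) it is further multiplied by $\|A\|$.

The main result shows that a small relative change in the size of $\U$ removes both the dimensions and the metric constants. What remains is $k$ and the barrier parameter $\vartheta$ of the target, the number that governs the complexity of interior-point methods. Let $\U$ be compact, convex and centrally symmetric, and let $\U_{1-\eps}$ be its copy shrunk about the centre by the factor $1-\eps$. Theorem \ref{thm:main} states that
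\begin{equation}\label{eq:intro}
 N\text{-solvability, with }N=10^4\,\frac{(k+1)\vartheta}{\eps^2},\quad\text{implies}\quad S(\U_{1-\eps})\neq\varnothing .
\end{equation}
The set $C$ may be unbounded, no constraint qualification is needed, and the uncertainty in $b$ does not count towards $k$. For semidefinite and conic quadratic targets, $\eps^2$ can be replaced by $\eps$ (Theorem \ref{thm:sym}). Thus $O((k+1)/\eps)$ scenarios suffice for a Euclidean ball of any dimension. For a linear matrix inequality of order $r$ the number is $O((k+1)r/\eps)$, where counting dimensions gives $O((k+1)r^2)$. Examples \ref{ex:1} and \ref{ex:2} show that both theorems have the optimal order, jointly in $k\ge1$, $\vartheta$ and $\eps$, once $\vartheta$ and $1/\eps$ exceed absolute constants. Asymmetric uncertainty sets are covered at the price of a factor depending on their asymmetry.

The proof shortens a dual certificate of infeasibility, and the closest earlier work is on sparsification. Batson, Spielman and Srivastava \cite{BSS} sparsified sums of rank-one positive semidefinite matrices. Saunderson \cite{Sa} treated sums in a cone with barrier parameter $\vartheta$, keeping $O(\vartheta^2/\eps^2)$ terms in general and $O(\vartheta/\eps^2)$ terms for hyperbolicity cones. The linear order for arbitrary barriers is due to Liu; see Friedland \cite{Fr}, who reports that result and proves a related one. These theorems approximate one sum. A certificate for (RSFP) carries $k+1$ vector-valued moments, which must be reproduced exactly, and approximating them one at a time loses a further factor $k$. Lemma \ref{lem:sparse} is designed to avoid this loss. For $k=0$ and a ball as target, the order $1/\eps$ is that of the core-sets of B\u adoiu and Clarkson \cite{BC}.

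Section \ref{sec:2} fixes the assumptions and prepares the tools. Section \ref{sec:3} contains the main theorem, the resulting error bounds, the optimality example and a constructive version. Section \ref{sec:4} treats semidefinite and conic quadratic targets, and Section \ref{sec:5} lists some remaining questions.

All spaces are finite-dimensional and Euclidean. The closed unit ball is $\B$, the convex hull is $\co$, and $\exc(X;Q)=\sup_{y\in X}\dist(y;Q)$. A cone $K$ is \emph{proper} if it is closed, convex, pointed and has nonempty interior. Its dual is $K^*=\{y:\ \ip yz\ge0\ \forall z\in K\}$, and $z\preceq z'$ means $z'-z\in K$. Finally, $[r]=\{1,\dots,r\}$.

\section{Preliminaries}\label{sec:2}

\subsection{Standing assumptions on the problem data}

A \emph{$\vartheta$-normal barrier} for a proper cone $K$ is a convex $C^3$ function $F$ on $\inte K$ that tends to $+\infty$ at the boundary and satisfies
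\[
 |D^3F(z)[h,h,h]|\le2\|h\|_z^3,\qquad F(tz)=F(z)-\vartheta\log t\quad(t>0),
\]
where $\|h\|_z^2=D^2F(z)[h,h]$. Necessarily $\vartheta\ge1$. The following assumptions are in force throughout.
\begin{itemize}
\item[$(a_0)$] $C$ is nonempty, closed and convex, and $Q=\{y\in\R^m:\ \Gamma(y)\in K\}\ne\varnothing$, where $\Gamma$ is an affine map and $K$ is a proper cone with a $\vartheta$-normal barrier $F$.
\item[$(a_1)$] $\U$ is a compact convex set of pairs $(A,b)$. The affine hull of the matrices $A$ occurring in it has dimension $k$.
\item[$(a_2)$] A nominal scenario $\omega_0=(A_0,b_0)\in\U$ and a number $\alpha\ge1$ are given, such that $\omega_0-\U\subseteq\alpha(\U-\omega_0)$.
\end{itemize}
For $\rho>0$ set $\U_\rho=\omega_0+\rho(\U-\omega_0)$.

\begin{remark}\label{rem:data}
One may take $\vartheta=2$ for an ellipsoid or a Lorentz cone of any dimension, and $\vartheta=r$ for a linear matrix inequality of order $r$. Parameters add under products and intersections. A convex body with a $\vartheta$-self-concordant barrier has a description as in $(a_0)$, through its conic hull, with parameter $O(\vartheta)$ \cite[Proposition 5.1.4]{NN}. Assumption $(a_2)$ holds for some $\alpha$ exactly when $\omega_0$ lies in the relative interior of $\U$. It holds with $\alpha=1$ when $\U$ is symmetric about $\omega_0$, as for interval, ellipsoidal and norm-bounded uncertainty.
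\end{remark}

It is convenient to write $g(x)=\Gamma(A_0x-b_0)$ and to let $\D$ be the set of affine maps
\[
 x\mapsto\Gamma(Ax-b)-g(x),\qquad (A,b)\in\U .
\]
Then $\D$ is compact and convex, $-\D\subseteq\alpha\D$, and the linear parts of its elements span a space of dimension at most $k$. Moreover,
\[
 S(\U_\rho)=\{x\in C:\ g(x)+\rho f(x)\in K,\ \ \forall f\in\D\}.
\]
Elements of $\D$ will also be called scenarios.

\subsection{Self-concordance tools}

For $z\in\inte K$ put $z^*=-\nabla F(z)$. The following facts are standard (see \cite[Chapter 2]{NN} and \cite[Chapter 5]{Ne}).
\begin{itemize}
\item[$(b_1)$] $z^*\in\inte K^*$, $\ip{z^*}z=\vartheta$, and $\|y\|_z\le\ip{z^*}y$ for all $y\in K$. In particular, $F$ is nonincreasing with respect to $\preceq$.
\item[$(b_2)$] If $\|h\|_z\le1$, then $z+h\in K$. If $\|h\|_z\le1/2$, then $z+h\in\inte K$ and
$F(z+h)\le F(z)-\ip{z^*}h+\|h\|_z^2$.
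\item[$(b_3)$] If $z+h\in\inte K$, then $F(z+h)\ge F(z)-\ip{z^*}h+\|h\|_z-\log(1+\|h\|_z)$.
\item[$(b_4)$] The cone $K^*$ also has a $\vartheta$-normal barrier.
\end{itemize}
Products of cones are always equipped with the sum of the barriers. For $z,z'\in\inte K$ and $\lambda=\ip{z^*}{z'}/\vartheta$, convexity and $(b_1)$ give $F(z'/\lambda)\ge F(z)$. Hence
\begin{equation}\label{eq:log}
 F(z')\ge F(z)-\vartheta\log\frac{\ip{z^*}{z'}}{\vartheta}.
\end{equation}

\subsection{A frame of scenarios}

A \emph{frame} is a list $d_1,\dots,d_p$, with $\pm d_i\in\D$, such that every $f\in\D$ can be written as
\begin{equation}\label{eq:frame}
 f=\sum_{i=1}^pc_id_i+r,\qquad\text{with }\sum_{i=1}^pc_i^2\le1\text{ and }r\text{ a constant map}.
\end{equation}
This is a volumetric spanner, in the sense of \cite{HK}, for the linear parts. The exchange argument below is known (see \cite{BMV}).

\begin{lemma}\label{lem:frame}
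There is a frame with $1\le p\le4\alpha^2(k+1)$.
\end{lemma}

\begin{proof}
If all linear parts vanish, take $p=1$ and $d_1=0$. Otherwise identify their span with $\R^{k'}$, where $1\le k'\le k$, and put $q=2k'-1$. Choose linear parts $\xi_1,\dots,\xi_q$ of elements of $\D$ that maximize the determinant of $G=\sum_i\xi_i\xi_i^\top$. The maximum is positive. Let $\xi$ be any linear part and $h=\xi^\top G^{-1}\xi$. Replacing $\xi_i$ by $\xi$ multiplies the determinant by
\[
 (1-\xi_i^\top G^{-1}\xi_i)(1+h)+(\xi_i^\top G^{-1}\xi)^2\le1 .
\]
Summing over $i$ gives $(q-k')(1+h)+h\le q$, that is, $h\le1$. The numbers $c_i=\xi_i^\top G^{-1}\xi$ satisfy $\sum_ic_i\xi_i=\xi$ and $\sum_ic_i^2=h\le1$.

Now divide the $q$ chosen scenarios by $\alpha$, so that they and their negatives lie in $\D$, and list each of them $\lceil\alpha^2\rceil$ times. The coefficients $\alpha c_i/\lceil\alpha^2\rceil$ then satisfy \eqref{eq:frame}.
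\end{proof}

One such frame is fixed from now on.

\subsection{Sparsification modulo a subspace}

In the next lemma the vectors $a_j$ to be reweighted need not belong to the cone. Their size is controlled only at the minimizers of the barrier along a subspace. Both features are needed in Section \ref{sec:3}. The idea of advancing a barrier while adding a few terms at a time comes from \cite{BSS}; see also \cite{Sa}.

\begin{lemma}\label{lem:sparse}
Let $\K$ be a proper cone with a $\theta$-normal barrier $\Phi$, and let $W$ be a subspace with $W\cap\K=\{0\}$. Call $z\in\inte\K$ \emph{central} if $z^*=-\nabla\Phi(z)$ is orthogonal to $W$. For $j\in[M]$, let $a_j$ be vectors, $s_j\in\K$ and $\beta_j\in\R$. Suppose that $s=\sum_js_j\in\inte\K$ and that
\begin{equation}\label{eq:dom}
 \|a_j\|_z\le\ip{z^*}{s_j}\qquad\text{for every $j$ and every central $z$}.
\end{equation}
Then, for each $\eps\in(0,1]$, there is $w\in\R^M_+$ with at most $300\,\theta/\eps^2$ nonzero entries such that
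\[
 \eps s+\sum_j(1-w_j)a_j\in\K+W\qquad\text{and}\qquad\sum_j(1-w_j)\beta_j=0 .
\]
\end{lemma}

\begin{proof}
For $z\in\inte\K$ the set $(z+W)\cap\K$ is compact. So $\Phi$ attains its minimum over $(z+W)\cap\inte\K$ at a central point, called the centring of $z$. Let $z_0$ be the centring of $s$, and put $\delta=\eps/2$.

Starting from $(0,0,z_0)$, one constructs triples $(t,w,z)$ with $t\ge0$, $w\in\R^M_+$ and $z$ central, such that
\begin{equation}\label{eq:inv}
 z\in(1+\delta t)s+\sum_j(t-w_j)a_j+W,\qquad
 \sum_j(t-w_j)\beta_j=\sum_j(t-w_j)\ip{z_0^*}{a_j}=0 .
\end{equation}
Given such a triple, consider the vectors
\[
 v_j=\bigl(\beta_j,\ \ip{z_0^*}{a_j},\ \ip{z^*}{a_j},\ \ip{z^*}{s_j}\bigr)\in\R^4 .
\]
By Carath\'eodory's theorem for cones, there is $\gamma\in\R^M_+$ with at most four nonzero entries such that $\sum_j\gamma_jv_j=\sum_jv_j$. Set
\[
 \lambda=\ip{z^*}s>0,\qquad h=\delta s+\sum_j(1-\gamma_j)a_j .
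\]
The third coordinate gives $\ip{z^*}h=\delta\lambda$. The fourth, together with \eqref{eq:dom} and $(b_1)$, gives
\[
 \|h\|_z\le\delta\lambda+\sum_j(1+\gamma_j)\ip{z^*}{s_j}=(\delta+2)\lambda\le\tfrac52\lambda .
\]
For $\mu=2\delta/(25\lambda)$ one has $\|\mu h\|_z\le\delta/5$. So, by $(b_2)$,
\[
 \Phi(z+\mu h)\le\Phi(z)-\frac{2\delta^2}{25}+\frac{\delta^2}{25}=\Phi(z)-\frac{\eps^2}{100}.
\]
The next triple consists of $t+\mu$, $w+\mu\gamma$ and the centring of $z+\mu h$. It satisfies \eqref{eq:inv}, by the definition of $h$ and the first two coordinates of the $v_j$. Since centring does not increase $\Phi$, after $T$ steps
\[
 \Phi(z)\le\Phi(z_0)-T\eps^2/100 .
\]

On the other hand, $z_0^*\perp W$ and $s-z_0\in W$. Thus \eqref{eq:inv} yields $\ip{z_0^*}z=(1+\delta t)\theta$, and \eqref{eq:log} gives
\[
 \Phi(z)\ge\Phi(z_0)-\theta\log(1+\delta t).
\]
For $T=\lceil100(\log2)\theta/\eps^2\rceil$ it follows that $\delta t\ge1$, so that $1/t+\delta\le\eps$. Dividing \eqref{eq:inv} by $t$ and adding a nonnegative multiple of $s$ shows that $w/t$ has the required properties. It has at most $4T\le300\,\theta/\eps^2$ nonzero entries.
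\end{proof}

\begin{remark}\label{rem:bss}
Let $K$ be any proper cone with a $\vartheta$-normal barrier, and let $y_j\in K$ have sum $\bar y\in\inte K$. Take $\K=K\times K$, $W=\{0\}$, $a_j=(y_j,-y_j)$ and $s_j=(y_j,y_j)$. Condition \eqref{eq:dom} follows from $(b_1)$. One obtains $w\ge0$ with at most $600\,\vartheta/\eps^2$ nonzero entries and
\[
 (1-\eps)\bar y\preceq\sum_jw_jy_j\preceq(1+\eps)\bar y .
\]
Up to the constant, this is the known conic sparsification theorem recalled in Section \ref{sec:1}.
\end{remark}

\subsection{Reduction to dual certificates}

\begin{lemma}\label{lem:cert}
Let $\eps\in(0,1)$ and $N\ge1$. Suppose that, for all $f_1,\dots,f_M\in\D$ and $y_1,\dots,y_M\in\inte K^*$, the set
\[
 \mathcal P=\{f_j,\,-f_j/\alpha:\ j\in[M]\}\cup\{\pm d_i:\ i\in[p]\}
\]
has a subset $J$, with $\card J\le N$, such that for every $x\in\R^n$
\begin{equation}\label{eq:cert}
 g(x)+f(x)\in K\quad\forall f\in J\qquad\Longrightarrow\qquad
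 \sum_{j=1}^M\ip{y_j}{(1+\eps)g(x)+f_j(x)}\ge0 .
\end{equation}
If {\rm(RSFP)} is $N$-solvable, then $S(\U_{1-\eps})\neq\varnothing$.
\end{lemma}

\begin{proof}
The compact set $(1-\eps^2)\D$ lies in the relative interior of $\D$. Hence it lies in the convex hull of finitely many $f_1,\dots,f_M\in\D$. It suffices to find $x\in C$ with
\begin{equation}\label{eq:goal}
 (1+\eps)g(x)+f_j(x)\in K,\qquad\forall j\in[M].
\end{equation}
For each $J\subseteq\mathcal P$ with $\card J\le N$, choose a common solution $x_J\in C$ of the scenarios in $J$. Let $C'\subseteq C$ be the convex hull of these finitely many points.

Suppose that \eqref{eq:goal} has no solution in $C'$. Strict separation of the compact image of $C'$ from $K^M$ gives $y_j\in K^*$ for which the sum in \eqref{eq:cert} is negative throughout $C'$. By compactness, this remains true after moving the $y_j$ slightly into $\inte K^*$. For the corresponding set $J$, the point $x_J\in C'$ contradicts \eqref{eq:cert}.
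\end{proof}

\section{Conditions for solvability and error bounds}\label{sec:3}

\begin{theorem}\label{thm:main}
Let $(a_0)$--$(a_2)$ hold, let $\eps\in(0,1)$, and put
\[
 N=10^4\,\frac{\alpha^2(k+1)\vartheta}{\eps^2}.
\]
If {\rm(RSFP)} is $N$-solvable, then $S(\U_{1-\eps})\neq\varnothing$.
\end{theorem}

\begin{proof}
Let $f_j$ and $y_j$ be as in Lemma \ref{lem:cert}, and put $\bar y=\sum_jy_j$. Write $f_j=\sum_ic_{ji}d_i+r_j$ according to \eqref{eq:frame}.

Lemma \ref{lem:sparse} will be applied to the cone $\K=(K^*)^{2p}$, for which $\theta=2p\vartheta$ by $(b_4)$. An element $z=(z_i^\pm)$ of $\K$ is a family of multipliers for the scenarios $\pm d_i$. Put
\[
 W=\Bigl\{z:\ z_i^+=z_i^-\ \ \forall i,\quad\sum_iz_i^+=0\Bigr\}.
\]
Since $K^*$ is pointed, $W\cap\K=\{0\}$. Define
\[
 (a_j)_i^\pm=\Bigl(\frac1{2p}\pm\frac{c_{ji}}2\Bigr)y_j,\qquad
 (s_j)_i^\pm=\frac1p\,y_j,\qquad\beta_j=\ip{y_j}{r_j}.
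\]
Then $s_j\in\K$ and $s=\sum_js_j\in\inte\K$.

To check \eqref{eq:dom}, let $z$ be central and write $z^*=(\zeta_i^\pm)$. Orthogonality to $W$ means that $\zeta_i^++\zeta_i^-$ is one and the same vector $\zeta$ for all $i$. Hence $\ip{z^*}{s_j}=\ip\zeta{y_j}$. The numbers $\ip{\zeta_i^\pm}{y_j}$ are nonnegative, so $(b_1)$ gives
\begin{align*}
 \|a_j\|_z^2&\le\sum_{i=1}^p\Bigl(\frac1{2p}+\frac{|c_{ji}|}2\Bigr)^2
   \bigl(\ip{\zeta_i^+}{y_j}^2+\ip{\zeta_i^-}{y_j}^2\bigr)\\
 &\le\Bigl(\frac1{2\sqrt p}+\frac12\Bigr)^2\ip\zeta{y_j}^2\ \le\ \ip{z^*}{s_j}^2 .
\end{align*}
Lemma \ref{lem:sparse}, with $\eps/2$ in place of $\eps$, now provides $w\ge0$ with at most $2400\,p\vartheta/\eps^2$ nonzero entries such that
\begin{equation}\label{eq:rem}
 \frac\eps2\,s+\sum_j(1-w_j)a_j\in\K+W,\qquad\sum_j(1-w_j)\beta_j=0 .
\end{equation}
Let $J=\{\pm d_i:\ i\in[p]\}\cup\{f_j:\ w_j>0\}$. By Lemma \ref{lem:frame}, $\card J\le2402\,p\vartheta/\eps^2\le N$.

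Suppose that $g(x)+f(x)\in K$ for all $f\in J$. The linear functional
\[
 \Lambda(z)=\sum_{i=1}^p\bigl(\ip{z_i^+}{g(x)+d_i(x)}+\ip{z_i^-}{g(x)-d_i(x)}\bigr)
\]
is nonnegative on $\K$ and vanishes on $W$. Furthermore,
\[
 \Lambda(s)=2\ip{\bar y}{g(x)},\qquad\Lambda(a_j)=\ip{y_j}{g(x)+f_j(x)}-\beta_j .
\]
Applying $\Lambda$ to \eqref{eq:rem} gives
\[
 \eps\ip{\bar y}{g(x)}+\sum_j\ip{y_j}{g(x)+f_j(x)}\ \ge\ \sum_jw_j\ip{y_j}{g(x)+f_j(x)}\ \ge\ 0 .
\]
This is \eqref{eq:cert}, and Lemma \ref{lem:cert} completes the proof.
\end{proof}

Because $N$ does not depend on $C$, the theorem also controls optimal values and distances.

\begin{corollary}\label{cor:val}
Let $(a_0)$--$(a_2)$ hold, and let $\eps$ and $N$ be as in Theorem \ref{thm:main}. For every convex function $\varphi:\R^n\to\R$,
\[
 \inf_{S(\U_{1-\eps})}\varphi\ \le\ \sup_{J\subseteq\U,\ \card J\le N}\ \inf_{S(J)}\varphi\ \le\ \inf_{S(\U)}\varphi .
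\]
In particular, for every $x\in\R^n$,
\[
 \dist(x;S(\U_{1-\eps}))\le\sup_{J\subseteq\U,\ \card J\le N}\dist(x;S(J))\le\dist(x;S(\U)).
\]
\end{corollary}

\begin{proof}
The right-hand inequality follows from $S(\U)\subseteq S(J)$. If a real number $t$ exceeds the supremum, the problem with $C$ replaced by $\{x\in C:\ \varphi(x)\le t\}$ is $N$-solvable, and Theorem \ref{thm:main} applies. For the last assertion take $\varphi=\|\cdot-x\|$.
\end{proof}

The Slater-type condition of \cite[Section 4]{Ud} asks for one point that is strictly feasible in all scenarios. In the next result the point may change from one group of $N$ scenarios to another.

\begin{theorem}\label{thm:eb}
Let $(a_0)$--$(a_2)$ hold, and let $\eps$ and $N$ be as in Theorem \ref{thm:main}. Consider one of the following cases:
\begin{itemize}
\item[(i)] $C$ is bounded; then put $C_0=C$ and $R=\diam C$;
\item[(ii)] $C$ and $Q$ are cones and $b=0$ in every scenario; then put $C_0=C\cap\B$ and $R=1$.
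\end{itemize}
Suppose that for each $J\subseteq\U$ with $\card J\le N$ there is $u\in C$ with $\A_J(u)\subseteq\inte Q$. Then there is $\eta>0$ such that
\begin{equation}\label{eq:margin}
 \text{for each such $J$, some $u\in C_0$ satisfies }\ \A_J(u)+\eta\B\subseteq Q .
\end{equation}
Moreover, $S(\U_{1-\eps})\neq\varnothing$ and, for any $\eta>0$ satisfying \eqref{eq:margin},
\[
 \dist(x;S(\U_{1-\eps}))\le\tau\exc(\A_{\U_{1-\eps}}(x);Q)+(1+\ell\tau)\dist(x;C),\qquad\forall x\in\R^n,
\]
where $\tau=R/((1-\eps)\eta)$ and $\ell=\max\{\|A\|:\ (A,b)\in\U\}$.
\end{theorem}

\begin{proof}
In case (ii) a strictly feasible point can be rescaled into $C_0$. A point that has a positive margin for one tuple of scenarios has at least half that margin for all nearby tuples. Compactness of $\U^{\lfloor N\rfloor}$ therefore gives \eqref{eq:margin}.

The set $\U+(\{0\}\times\eta\B)$ satisfies $(a_1)$ and $(a_2)$ with the same $k$ and $\alpha$. By \eqref{eq:margin}, the problem with this uncertainty set, and with $C_0$ in place of $C$, is $N$-solvable. Theorem \ref{thm:main} yields $u\in C_0$ such that
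\[
 \A_{\U_{1-\eps}}(u)+\eta'\B\subseteq Q,\qquad\eta'=(1-\eps)\eta .
\]

The rest is Robinson's argument \cite{Ro}. Let $x\in C$ and $e=\exc(\A_{\U_{1-\eps}}(x);Q)>0$. Put $x'=(\eta'x+eu)/(\eta'+e)$ in case (i), and $x'=x+(e/\eta')u$ in case (ii). For $(A,b)\in\U_{1-\eps}$ write $Ax-b=q+v$, with $q\in Q$ and $\|v\|\le e$. Then $Ax'-b$ is a convex, respectively conic, combination of $q$ and $Au-b+(\eta'/e)v\in Q$. Hence $x'\in S(\U_{1-\eps})$, and $\|x'-x\|\le\tau e$.

For arbitrary $x$, apply this estimate to the projection of $x$ onto $C$, and use the fact that the excess is $\ell$-Lipschitz in $x$.
\end{proof}

The next example shows that the order of $N$ in Theorem \ref{thm:main} cannot be lowered for symmetric uncertainty. It rests on the observation that any number of well-separated caps can be cut from a ball while keeping the barrier parameter bounded.

\begin{example}\label{ex:1}
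Let $k,r\ge1$ be integers and $0<\eps\le1/50$. There is an instance with $\alpha=1$ and $\vartheta\le c_0r$, where $c_0$ is an absolute constant, that is $kr/(6400\,\eps^2)$-solvable although $S(\U_{1-\eps})=\varnothing$.

\emph{The data.} Put $L=\lfloor(40\eps)^{-2}\rfloor$ and $n=rkL$, so that $n/2\ge kr/(6400\,\eps^2)$. Index the variables by $j=(l,i,h)\in[r]\times[k]\times[L]$, and let
\begin{equation}\label{eq:C}
 C=\Bigl\{x\in[0,1]^n:\ \sum_jx_j\ge n/2\Bigr\}.
\end{equation}
Choose unit vectors $u_j\in\R^d$ with $|\ip{u_j}{u_{j'}}|\le1/10$ for $j\neq j'$. Random sign vectors and Hoeffding's inequality show that this is possible for any $d>400\log n$. With $e_i$ denoting coordinate vectors, parametrize the scenarios by
\[
 \Omega=\co\{\pm(u_j,e_i):\ j=(l,i,h)\}\subseteq\R^d\times\R^k .
\]
In the scenario $(u,\xi)\in\Omega$, the vector $Ax-b$ consists of the $r$ blocks
\[
 y^l=\Bigl(u,\ \frac1{\sqrt{10L}}\sum_{i=1}^k\xi_i\,x_{(l,i,\cdot)}\Bigr)\in\R^d\times\R^L,\qquad l\in[r].
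\]
The matrices span a space of dimension $k$, and $\U$ is symmetric about the origin. For $j=(l,i,h)$ put $v_j=(u_j,e_h/\sqrt{10})$. Let $Q=Q_1\times\dots\times Q_r$, where
\[
 Q_l=\{y:\ \|y\|^2\le1.1,\quad|\ip{v_j}y|\le1\ \text{ for all $j$ with first entry $l$}\}.
\]

\emph{Solvability.} For $x\in C$ the constraints $\|y^l\|^2\le1.1$ hold in every scenario. For $j=(l,i,h)$,
\begin{equation}\label{eq:facet}
 \ip{v_j}{y^l}=\ip{u_j}u+\frac1{10\sqrt L}\sum_{i'}\xi_{i'}x_{(l,i',h)},
\end{equation}
and the last term is at most $0.1$ in absolute value. Say that a scenario \emph{marks} $j$ if $|\ip{u_j}u|>0.9$. Since $\|u_j\pm u_{j'}\|<1.8$, each scenario marks at most one index.

Given at most $n/2$ scenarios, set $x_j=0$ for the marked indices and $x_j=1$ for the others. Then $x\in C$. By \eqref{eq:facet}, the constraints with unmarked $j$ hold in the given scenarios. For marked $j$, the value \eqref{eq:facet} equals $\pm1$ at $\pm(u_j,e_i)$, and is at most $0.2$ in absolute value at the other generators of $\Omega$. So this constraint holds on all of $\Omega$. The problem is therefore $(n/2)$-solvable.

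On the other hand, every $x\in C$ has a coordinate $x_j\ge1/2$. In the scenario $(1-\eps)(u_j,e_i)$, the value \eqref{eq:facet} is at least
\[
 (1-\eps)\Bigl(1+\frac1{20\sqrt L}\Bigr)\ge(1-\eps)(1+2\eps)>1 .
\]
Hence $S(\U_{1-\eps})=\varnothing$.

\emph{The barrier.} Let $\psi(s)=0$ for $s\le0$, and $\psi(s)=-\log(1-s)-s-s^2/2-s^3/3$ for $0\le s<1$. This function is convex and $C^3$. Its behaviour at $s=1$ shows that, for an absolute constant $c_1$,
\[
 |\psi'|\le c_1(1+\psi'')^{1/2},\qquad|\psi'''|\le c_1(1+\psi'')^{3/2}.
\]
On $\inte Q_l$ consider
\[
 \Psi(y)=-\log(1.1-\|y\|^2)+\sum_{j,\pm}\psi(\pm10\ip{v_j}y-9),
\]
where $j$ runs over the indices with first entry $l$. Two distinct vectors $v,v'$ among the $\pm v_j$ satisfy $\ip{v+v'}y\le\sqrt{2.6\cdot1.1}<1.8$. So near any point at most one term of the sum is nonzero, say the one belonging to $v$.

The logarithmic term is a $1$-self-concordant barrier for the ball, and its Hessian dominates the identity. Hence, in any direction $z$,
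\[
 (1+\psi'')(10\ip vz)^2\le110\,D^2\Psi(y)[z,z].
\]
It follows that $|D\Psi[z]|\le c_2(D^2\Psi[z,z])^{1/2}$ and $|D^3\Psi[z,z,z]|\le2c_2(D^2\Psi[z,z])^{3/2}$, with $c_2$ absolute. Also, $\Psi$ tends to $+\infty$ at the boundary. Thus $c_2^2\Psi$ is a $c_2^4$-self-concordant barrier for $Q_l$, and Remark \ref{rem:data} gives $\vartheta\le c_0r$.
\end{example}

\begin{remark}
Letting $\eps\to0$ with $k=r=1$ shows that no bound in terms of $k$ and $\vartheta$ exists without the shrinking. Moreover, $b$ can be absorbed into $A$ by adding a variable fixed at $1$. This replaces $k$ by at most $k+d$, which is $O(k)$ when $k\ge\log(r/\eps)$. In that range the order in \eqref{eq:intro} is optimal already for the format $b=0$ of \cite{Ud}.
\end{remark}

The proof of Theorem \ref{thm:main} is not constructive. Under additional assumptions, a solution can be found by generating about the same number of scenarios. Suppose that an \emph{oracle}, given $x\in C$, either confirms that $x\in S(\U_{1-\eps})$ or returns $f\in\D$ and $y\in K^*$ with
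\[
 \ip y{g(x)+(1-\eps)f(x)}<0 .
\]
Suppose also that the frame is known, and start from
\[
 \Psi_0(x)=\sum_{i=1}^p\Bigl[F\bigl(g(x)+\tfrac12d_i(x)\bigr)+F\bigl(g(x)-\tfrac12d_i(x)\bigr)\Bigr],
\]
with $F=+\infty$ outside $\inte K$. At stage $t=0,1,\dots$, submit a minimizer $x_t$ of $\Psi_t$ over $C$ to the oracle. If a pair $(f_t,y_t)$ is returned, scale $y_t$ so that $\ip{y_t}{g(x_t)}=1$ and put
\[
 \lambda_t(x)=\ip{y_t}{g(x)+f_t(x)},\qquad\Psi_{t+1}=\Psi_t-\frac\eps{18}\lambda_t .
\]
This is the barrier-regularized leader scheme of \cite{AHR}, with a regularizer built from the frame.

\begin{theorem}\label{thm:alg}
Let $(a_0)$--$(a_2)$ hold, let $C$ be compact and $\eps\in(0,1)$. Suppose that some $\bar x\in S(\U)$ has $g(\bar x)\in\inte K$. Choose $\sigma\in(0,1]$ such that $\sigma g(x)\preceq g(\bar x)$ for all $x\in S(\{\omega_0\})$. Then the method stops at a point of $S(\U_{1-\eps})$ after at most
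\[
 1+288\,\frac{\alpha^2(k+1)\vartheta}{\eps^2}\log\frac2\sigma
\]
oracle calls.
\end{theorem}

\begin{proof}
Put $Z(x)=(g(x)\pm\frac12d_i(x))_{i,\pm}$. Each component of $Z(\bar x)$ dominates $g(\bar x)/2$, so
\[
 \Psi_0(\bar x)\le2pF(g(\bar x)/2)<+\infty .
\]
Hence the minimizers exist and satisfy $g(x_t)\in\inte K$, which justifies the scaling of $y_t$. The answer of the oracle gives $\lambda_t(x_t)<1-1/(1-\eps)<-\eps$, whereas $\lambda_t(\bar x)\ge0$.

Let $x\in C$ with $\Psi_0(x)<+\infty$. Put $z=Z(x_t)$, $h=Z(x)-z$ and $\varrho=\|h\|_z$. By $(b_3)$ and the optimality of $x_t$,
\[
 \Psi_t(x)\ge\Psi_t(x_t)+\varrho-\log(1+\varrho).
\]
If $c_i$ are the coefficients of $f_t$ in \eqref{eq:frame}, then
\[
 \lambda_t(x)-\lambda_t(x_t)=\sum_{i,\pm}\Bigl(\frac1{2p}\pm c_i\Bigr)\ip{y_t}{h_i^\pm}.
\]
By $(b_2)$, $|\ip{y_t}{h_i^\pm}|\le\ip{y_t}{z_i^\pm}\|h_i^\pm\|_{z_i^\pm}$. Also, $\ip{y_t}{z_i^+}+\ip{y_t}{z_i^-}=2$. The Cauchy--Schwarz inequality thus gives
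\[
 |\lambda_t(x)-\lambda_t(x_t)|\le2\Bigl(\frac1{2\sqrt p}+1\Bigr)\varrho\le3\varrho .
\]
For $0\le a\le1/2$ one has $(1-a)\varrho-\log(1+\varrho)\ge a+\log(1-a)\ge-a^2$. Taking $a=\eps/6$, one obtains
\[
 \Psi_{t+1}(x_{t+1})\ge\Psi_t(x_t)+\frac{\eps^2}{18}-\frac{\eps^2}{36}=\Psi_t(x_t)+\frac{\eps^2}{36}.
\]

Finally, $\Psi_t(x_t)\le\Psi_t(\bar x)\le2pF(g(\bar x)/2)$. Convexity and monotonicity of $F$ give $\Psi_0(x_0)\ge2pF(g(x_0))\ge2pF(g(\bar x)/\sigma)$. So every stage $t$ that is reached satisfies $t\eps^2/36\le2p\vartheta\log(2/\sigma)$. Lemma \ref{lem:frame} gives the stated bound.
\end{proof}

\begin{remark}
The iteration bounds for oracle-based robust optimization in \cite{MB,BHKM} involve diameters and Lipschitz constants. In Theorem \ref{thm:alg} conditioning enters only through $\log(2/\sigma)$. For instance, if $Q=\B$ is described by the Lorentz cone and $\|A_0\bar x-b_0\|\le1-\delta$, then $\sigma=\delta/2$ is admissible. The theorem counts oracle calls only. It does not bound the cost of the oracle, of the minimizations over $C$, or of finding a frame.
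\end{remark}

\section{The semidefinite and conic quadratic case}\label{sec:4}

In this section $(a_0)$ is strengthened as follows.
\begin{itemize}
\item[$(a_0^+)$] Assumption $(a_0)$ holds with $K$ a product of real positive semidefinite cones and Lorentz cones. The parameter $\vartheta$ is the sum of the orders of the former plus twice the number of the latter.
\end{itemize}
Linear inequalities are included, as semidefinite blocks of order one. The curvature of these cones will turn a sparsification error $\delta$ into a loss of order $\delta^2$. To treat Lorentz cones of any dimension, a sparsification result for vector-valued sequences is needed.

For a subspace $E\subseteq\R^M$, let $E\otimes\R^q$ be the space of sequences $a=(a_j)\in(\R^q)^M$ whose $q$ coordinate sequences all lie in $E$. Sequences carry the inner product $\ip ab=\sum_j\ip{a_j}{b_j}$.

\begin{lemma}\label{lem:vec}
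Let $H=E\otimes\R^q+G$, where $E\neq\{0\}$ and $G$ is a subspace of $(\R^q)^M$. For $\delta\in(0,1)$ there is $w\in\R^M_+$, with at most $600(\dim E+\dim G)/\delta^2$ nonzero entries, such that
\begin{equation}\label{eq:bil}
 \Bigl|\sum_j(1-w_j)\ip{a_j}{b_j}\Bigr|\le\delta\|a\|\,\|b\|,\qquad\forall a,b\in H .
\end{equation}
\end{lemma}

\begin{proof}
One may assume $G\perp E\otimes\R^q$. In an orthonormal basis adapted to this decomposition, the quadratic forms $a\mapsto\|a_j\|^2$ on $H$ have positive semidefinite matrices of the shape
\[
 \begin{pmatrix}X&B^\top\\ B&Y\otimes I_q\end{pmatrix},
\]
with $X$ of order $\dim G$ and $Y$ of order $\dim E$. These matrices sum to the identity. Within the space of symmetric matrices of this shape, the positive semidefinite ones form a proper cone. By Remark \ref{rem:bss}, it suffices to show that
\[
 \Phi=-\log\det\bigl(X-B^\top(Y^{-1}\otimes I_q)B\bigr)-\log\det Y
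\]
is a $(\dim E+\dim G)$-normal barrier for it. This is a standard barrier of a homogeneous cone (cf.\ \cite{GT}); a direct verification follows.

Logarithmic homogeneity and divergence at the boundary are clear. Congruences by invertible matrices $\left(\begin{smallmatrix}M_1&M_2\\0&M_3\otimes I_q\end{smallmatrix}\right)$ act transitively on the interior of the cone and change $\Phi$ by constants. So the derivatives need only be examined at the identity. Take a direction with blocks $X,B,Y$, of Frobenius norms $x,b,y$. Expansion to third order gives
\begin{align*}
 D^2\Phi&=x^2+2b^2+y^2,\\
 D^3\Phi&=-2\bigl[\tr X^3+3\tr(XB^\top B)+3\tr(B^\top(Y\otimes I_q)B)+\tr Y^3\bigr].
\end{align*}
Thus $\Phi$ is convex, and
\[
 |D^3\Phi|\le2\bigl(x^3+3b^2(x+y)+y^3\bigr)
 =2\tr\begin{pmatrix}x&b\\ b&y\end{pmatrix}^3\le2(x^2+2b^2+y^2)^{3/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sym}
Let $(a_0^+)$, $(a_1)$ and $(a_2)$ hold, let $\eps\in(0,1)$, and put
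\[
 N=10^4\,\frac{\alpha(k+1)\vartheta}{\eps}.
\]
If {\rm(RSFP)} is $N$-solvable, then $S(\U_{1-\eps})\neq\varnothing$. Corollary \ref{cor:val} and Theorem \ref{thm:eb} also hold with this $N$.
\end{theorem}

\begin{proof}
The last assertion follows from the first by the same proofs as before. For the first, the hypothesis of Lemma \ref{lem:cert} will be verified. Since the sum in \eqref{eq:cert} splits over the factors of $K$, one may treat each factor separately and take the union of the resulting sets $J$. So assume that $K=K^*$ is a single factor.

Put $\bar y=\sum_jy_j$, $\kappa=4\alpha$ and $\delta=\sqrt{\eps/\kappa}\le1/2$. With suitable linear maps $B_1,\dots,B_k$ and scalars $\xi_{ji}$, write
\begin{equation}\label{eq:T}
 T_j:=g(x)+f_j(x)=g(x)+\sum_{i=1}^k\xi_{ji}B_ix+f_j(0).
\end{equation}
In each case a space $H$ will be specified, independent of $x$ and with $\dim E+\dim G\le2(k+1)\vartheta$. Take $w$ from Lemma \ref{lem:vec} and put
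\[
 J=\{f_j,\,-f_j/\alpha:\ w_j>0\}.
\]
This set is nonempty, and $\card J\le2\cdot600\cdot2(k+1)\vartheta\kappa/\eps\le N$. Let $x$ satisfy the premise of \eqref{eq:cert}. Since $(1+\alpha)g=(g+f_j)+\alpha(g-f_j/\alpha)$, one has $g(x)\in K$ and
\begin{equation}\label{eq:order}
 0\preceq T_j\preceq(1+\alpha)g(x)\qquad\text{whenever }w_j>0 .
\end{equation}

For each $\zeta>0$, sequences $a,b\in H$ will be found such that
\begin{equation}\label{eq:ab}
 \ip{a_j}{b_j}=\ip{y_j}{T_j}\ \ \forall j,\qquad
 \|b_j\|^2\le\kappa\ip{a_j}{b_j}\ \text{ if }w_j>0,\qquad
 \lim_{\zeta\to0}\|a\|^2=\ip{\bar y}{g(x)} .
\end{equation}
Granting this, apply \eqref{eq:bil} to the pairs $(a,b)$ and $(b,b)$ to get
\[
 \sum_j\ip{y_j}{T_j}=\ip ab\ \ge\ \frac{1-\delta}\kappa\|b\|^2-\delta\|a\|\,\|b\|
 \ \ge\ -\frac{\kappa\delta^2}{4(1-\delta)}\|a\|^2\ \ge\ -\eps\|a\|^2 .
\]
Letting $\zeta\to0$ gives \eqref{eq:cert}. It remains to specify $H$, $a$ and $b$.

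\smallskip
\noindent$\bullet$ \emph{Semidefinite cone of order $r$.} Split each $y_j$ into rank-one terms, repeating $f_j$ accordingly, so that $y_j=v_jv_j^\top$. Let $E$ be spanned by the coordinate sequences of
\[
 (v_j)_j,\qquad(\xi_{ji}v_j)_j\quad(i\in[k]),\qquad(f_j(0)v_j)_j .
\]
Then $\dim E\le(k+2)r$. Take $H=E\otimes\R^r$, and set
\[
 R=(g(x)+\zeta I)^{1/2},\qquad a_j=Rv_j,\qquad b_j=R^{-1}T_jv_j .
\]
By \eqref{eq:T}, $a,b\in H$. The first and third properties in \eqref{eq:ab} are immediate. For the second, note that $b_j=R^{-1}T_jR^{-1}a_j$, and that $0\preceq R^{-1}T_jR^{-1}\preceq\kappa I$ by \eqref{eq:order}.

\smallskip
\noindent$\bullet$ \emph{Lorentz cone $\{(t,z)\in\R\times\R^q:\ \|z\|\le t\}$.} The automorphisms of this cone act transitively on its interior. Applying one of them to the $y_j$, and its inverse transpose to $g$ and the $f_j$, one may assume $\bar y=(1,0)$. After splitting, $y_j=\mu_j^2(1,-u_j)$ with $\|u_j\|=1$ and $\sum_j\mu_j^2=1$.

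Let $E$ be spanned by $(\mu_j)_j$ and by $(\mu_j\xi_{ji})_j$, $i\in[k]$. Write $f_j(0)=(t_j^0,z_j^0)$. Let $G$ be spanned by the sequences $(e_ju_j)_j$ with $(e_j)_j\in E$, together with $(\mu_j(t_j^0u_j-z_j^0))_j$. Then $\dim E+\dim G\le2k+3$. Take $H=E\otimes\R^q+G$. With $g(x)=(t_0,z_0)$ and $T_j=(t_j,z_j)$, set
\[
 R=(t_0+\zeta)^{1/2},\qquad a_j=R\mu_ju_j,\qquad b_j=R^{-1}\mu_j(t_ju_j-z_j).
\]
Again $a,b\in H$ by \eqref{eq:T}, and the first and third properties in \eqref{eq:ab} are immediate. If $w_j>0$, then \eqref{eq:order} gives $\|z_j\|\le t_j\le(1+\alpha)t_0$. Therefore
\[
 \|t_ju_j-z_j\|^2\le2t_j\bigl(t_j-\ip{u_j}{z_j}\bigr)\le\kappa R^2\bigl(t_j-\ip{u_j}{z_j}\bigr),
\]
which is the second property.
\end{proof}

The order in Theorem \ref{thm:sym} is attained already by products of Euclidean balls.

\begin{example}\label{ex:2}
Let $k,r\ge1$ be integers and $0<\eps\le1/50$. Put $L=\lfloor1/(12\eps)\rfloor\ge4$ and $n=rkL$. Index the variables as in Example \ref{ex:1}, and let $C$ be given by \eqref{eq:C}. Divide $\R^m=\R^n$ into $r$ blocks according to the first index. Let $Q$ be the product of the $r$ balls of radius $(1+1/(4L))^{1/2}$ centred at the origin, so that $\vartheta=2r$.

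Let $P_i$ be the coordinate projection onto the indices with middle entry $i$, and let $e_j$ be the coordinate vectors. The scenarios $x\mapsto Ax-b$ are the maps $\sum_j\lambda_j\phi_j$ with $\sum_j|\lambda_j|\le1$, where
\[
 \phi_j(x)=e_j+\frac1{2L}P_ix,\qquad j=(l,i,h).
\]
Thus $\alpha=1$, and the matrices span a space of dimension $k$.

For $x\in C$, each block of $P_ix/(2L)$ has norm at most $1/(2\sqrt L)\le1/4$. In a scenario with $\max_j|\lambda_j|\le1/2$, every block therefore has norm at most $1/\sqrt2+1/4<1$. So such scenarios are solved by all of $C$. Any other scenario has exactly one index $j$ with $|\lambda_j|>1/2$, and is a convex combination of $\phi_j$ or $-\phi_j$ with a scenario of the first kind. If $x_j=0$, then $\pm\phi_j(x)\in Q$. Given at most $n/2$ scenarios, one obtains a common solution by setting $x_j=0$ at these indices and $x_j=1$ elsewhere. Since $n/2\ge kr/(30\eps)$, the problem is $kr/(30\eps)$-solvable.

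However, each $x\in C$ has a coordinate $x_j\ge1/2$. The corresponding block of $\phi_j(x)$ has norm at least $1+1/(4L)$. Because
\[
 (1-\eps)^2\Bigl(1+\frac1{4L}\Bigr)\ge(1-2\eps)(1+3\eps)>1,
\]
the point $(1-\eps)\phi_j(x)$ lies outside $Q$. Hence $S(\U_{1-\eps})=\varnothing$.
\end{example}

\section{Conclusions}\label{sec:5}

For symmetric compact convex uncertainty, robust solvability is decided, up to a relative change $\eps$ in the size of the uncertainty set, by groups of $O((k+1)\vartheta/\eps^2)$ scenarios. For semidefinite and conic quadratic targets the number is $O((k+1)\vartheta/\eps)$. Neither order can be improved within its class. When $C$ is bounded or the problem is conic, strict feasibility of such groups gives a global error bound for the shrunken problem, in terms of the residual of \cite{Ud}.

Several points remain open. The numerical constants have not been optimized, and the best dependence on the asymmetry $\alpha$ has not been determined. Example \ref{ex:2} uses products of balls and high-dimensional uncertainty in $b$, so it does not settle the exact order for a single matrix inequality or for $b=0$. It would also be useful to have a method that attains the order $1/\eps$ of Theorem \ref{thm:sym} in the oracle model of Theorem \ref{thm:alg}.

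\end{document}
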